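\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{{\cal L}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\pen}{{\bf pen}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Learning with Sharp Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of a function $f$ from $m$ linear observations when $f$ belongs to a compact, convex, centrally symmetric subset $K$ of a Banach space. Binev, Bonito, DeVore and Petrova proved that penalized least squares over a large enough discretization comes within any factor $C>2$ of the optimal error for the observed data. The required size depends on $K$ and on the data, and has to be worked out case by case. It is shown here that a suitable convex penalty attains every factor $C>1$, and that the number of parameters can be bounded independently of the space, the model class and the functionals. For data at relative distance at least $\theta$ from the boundary of the set of possible data, the number of parameters needed in the worst case is
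$$
\Big(\frac{C}{C-1}\Big)^m\Big(1+\frac1{C\theta}\Big)^{(m-1)/2},
$$
up to a factor between $a^m$ and $A^m$ with absolute constants $a,A>0$. The lower bound holds in Hilbert spaces, for every method whose output lies in a linear space. Point values, deterministic noise and non-symmetric convex classes are also treated.
\end{abstract}

\section{Introduction}\label{S:intro}

In a learning problem, one observes finitely many numbers attached to a function $f$ and is asked for an approximation $\hat f$ to the whole function. We suppose that $f$ lies in a real Banach space $X$, whose norm measures the error, and that the observations are
$$
w=\lambda(f):=(\lambda_1(f),\dots,\lambda_m(f)),\qquad \lambda_j\in X^*,\quad \|\lambda_j\|_{X^*}=1 .
$$
Nothing can be guaranteed without prior knowledge of $f$. We express this knowledge by $f\in K$, where the {\it model class} $K\subset X$ is compact, convex and symmetric about the origin. Thus $K$ is the unit ball $U(Y)$ of a normed space $Y\subset X$. We put $\|g\|_Y:=\infty$ for $g\notin Y$.

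The functions compatible with the prior and the data form the set $K_w:=\{f\in K:\lambda(f)=w\}$. The worst error of a candidate $g$ and the smallest value of this error are
$$
E(g,w):=\sup_{f\in K_w}\|f-g\|_X,\qquad R(w):=\inf_{g\in X}E(g,w).
$$
The number $R(w)$ is the Chebyshev radius of $K_w$, see \cite{MR,DPW}. We call $\hat f$ a {\it near optimal recovery at $w$ with constant $C$} if $E(\hat f,w)\le CR(w)$. Note that the comparison is with the best error for the data actually observed, which may be much smaller than $\sup_wR(w)$.

\subsection{The set of possible data}\label{SS:data}

Let $W:=\lambda(K)\subset\R^m$. We assume that $m\ge2$ and that redundant observations have been removed, so that the $\lambda_j$ are linearly independent on $Y$. Then $W$ is a symmetric convex body. On $\R^m$ we use the norm $\|v\|:=(\frac1m\sum_jv_j^2)^{1/2}$, for which $\|\lambda(g)\|\le\|g\|_X$. We denote by $\sigma>0$ the largest number such that $\{v:\|v\|\le\sigma\}\subset W$. With $C_0:=\max_{f\in K}\|f\|_X$, we have $\sigma\le C_0$.

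We say that the data has {\it margin} $\theta$, where $0<\theta\le1/2$, if
$$
w\in W_\theta:=(1-\theta)W .
$$
This means that some function of $Y$ norm at most $1-\theta$ fits the data. The unknown $f$ may still be any element of $K_w$. Every interior point of $W$ has a margin, and boundary points are covered by Corollary \ref{C:boundary}.

\subsection{The size of the discretization}\label{SS:size}

Our starting point is the main theorem of Binev, Bonito, DeVore and Petrova \cite[Theorem 3.1]{BBDP}. They minimize the loss
\begin{equation}\label{oldloss}
\cL_\mu(g):=\|w-\lambda(g)\|+\mu\|g\|_Y
\end{equation}
over a set $\Sigma$ such that $\dist(K,\Sigma\cap K)_X<\delta$, where $\dist(K,S)_X:=\sup_{f\in K}\inf_{g\in S}\|f-g\|_X$. They prove that if $R(w)>0$ and $C>2$, then each minimizer is near optimal with constant $C$, provided $\delta\le\mu^2$ and $\mu$ is small enough. How small depends on the speed at which the radii of certain enlargements of $K_w$ converge to $R(w)$, and their condition always forces $\delta\le(C-2)^2R(w)^2$. This leads to two questions.

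\vskip .1in
\noindent{\bf Can a convex penalized problem reach every constant $C>1$? How many parameters does a given constant $C$ require?}
\vskip .1in

\noindent
We answer the first question positively and determine the worst case order in the second. Let
\begin{equation}\label{Gamma}
\Gamma(m,C,\theta):=\Big(\frac{C}{C-1}\Big)^m\Big(1+\frac1{C\theta}\Big)^{(m-1)/2}.
\end{equation}
For any $X,K,\lambda$ and any $C>1$, Theorem \ref{T:main} gives functions $g_j\in X$, vectors $w^j\in W$ and a convex penalty such that
\begin{equation}\label{problem}
\hat f:=\sum_{j=1}^n\hat c_jg_j,\qquad
\hat c\in\argmin_{c\in\R^n}\Big(\Big\|w-\sum_{j=1}^nc_jw^j\Big\|+\mu\,\pen(c)\Big),
\end{equation}
is near optimal with constant $C$ at every $w\in W_\theta$. None of these objects depends on $w$, the admissible range of $\mu$ is explicit, and $n\le A^m\Gamma(m,C,\theta)$. In particular, $n$ does not depend on how well $K$ can be approximated.

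To describe the converse, let $n^*(m,C,\theta)$ be the smallest $n$ with the following property: for all $X,K,\lambda$, some linear space of dimension at most $n$ contains a near optimal recovery with constant $C$ at each $w\in W_\theta$. No restriction is placed on how this recovery is found. Theorems \ref{T:main} and \ref{T:lower} show that
\begin{equation}\label{twosided}
\max\Big\{a^m\Gamma(m,C,\theta),\ \frac m8e^{am/C^2}\Big\}\le n^*(m,C,\theta)\le A^m\Gamma(m,C,\theta)
\end{equation}
for all $m\ge2$, $C>1$ and $0<\theta\le1/2$, with absolute constants $a,A>0$. For fixed $m$, the constant $1+\e$, $0<\e\le1$, therefore costs $\asymp\e^{-m}\theta^{-(m-1)/2}$ parameters. For fixed $C$ and $\theta$, a number of parameters exponential in $m$ is always sufficient and sometimes necessary.

\subsection{Outline of the paper}\label{SS:outline}

In \S\ref{S:nearby}, we show that an average of near optimal recoveries for nearby data is again near optimal, with almost the same constant. In \S\ref{S:discrete}, we first quantify the performance of \eqref{oldloss}, which cannot in general go below the constant $2$. We then introduce a penalty whose minimizers are averages of the required kind, and prove the main theorem. When $X$ is a Hilbert space, we also obtain every $C>1$ on an arbitrary set $\Sigma$ that approximates $K$, with an error bound linear in $\delta$. Other types of data and model classes are treated in \S\ref{S:other}. The examples of \S\ref{S:examples} give the lower bounds.

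We end the introduction by relating these results to earlier work. It is classical that any element of $K_w$, in particular a minimum norm interpolant, is near optimal with constant $2$, see \cite{WW,DPW}. The constant $1$ is known to be attainable for classes with special structure. These include balls of Hilbert spaces and certain other sets given by quadratic constraints \cite{BCDDPW,FL1,FL2}, and some models with a linear or semidefinite description \cite{EF}. The closest work on the first question is by Paruchuri and Chatterjee \cite{PC}. After both $X$ and $K$ have been replaced by finite-dimensional objects, they compute a Chebyshev center of the resulting problem by a global maximization for each data vector. The choice of the discretization is left to the user. Here, approximate centers are needed only at $n$ data vectors fixed in advance, and the error is compared with the radius of the original set $K_w$. We are not aware of earlier bounds of the form \eqref{twosided}.

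Several of our tools come from elsewhere. We rely on the covering theorem of Arya, da Fonseca and Mount \cite{AFM}, which is closely related to the polytope approximation theorem of \cite{NNR}. The use of Macbeath regions as local balls is described in \cite{AM}. We also use the universal barrier of Nesterov and Nemirovski, with the parameter found by Lee and Yue \cite{LY}. Selecting a local convex combination by lifting the nodes to the graph of a convex function is familiar from Delaunay triangulations \cite{Ra}, and the exactness of unsquared penalties is a standard principle in optimization.

\section{Learning from nearby data}\label{S:nearby}

Let $\Delta_n$ be the set of $c\in\R^n$ with nonnegative entries that sum to one. Since $K$ is convex and $\lambda$ is linear,
\begin{equation}\label{concave}
\sum_{j=1}^nc_jK_{v^j}\subset K_{\sum_jc_jv^j},\qquad c\in\Delta_n,\quad v^1,\dots,v^n\in W .
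\end{equation}
The sets $K_w$ may change quickly near the boundary of $W$, and so the distance between data vectors has to be measured locally. For $w\in\inte W$, we denote by $|\cdot|_w$ the norm on $\R^m$ with unit ball
$$
\{u:\ w+u\in W\ \hbox{and}\ w-u\in W\}.
$$
This ball, translated to $w$, is the Macbeath region of $W$ at $w$.

\subsection{An averaging theorem}

The first lemma is a form of the known Lipschitz continuity of set-valued maps with convex graph, compare \cite{Ro}.

\begin{lemma}\label{L:radius}
If $w\in\inte W$ and $v\in W$, then $R(v)\le(1+|v-w|_w)R(w)$.
\end{lemma}

\begin{proof}
We may assume $t:=|v-w|_w>0$. The point $u:=w-(v-w)/t$ is in $W$. Choose $h\in K_u$. By \eqref{concave}, the set $(K_v+th)/(1+t)$ is contained in $K_w$, and its Chebyshev radius is $R(v)/(1+t)$.
\end{proof}

The inclusion \eqref{concave} goes in the wrong direction for estimating the error of an average of centers. The proof of the next theorem shows that it can almost be reversed when the $v^j$ are close to their mean on average.

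\begin{theorem}\label{T:average}
Let $w=\sum_jc_jv^j\in\inte W$, where $c\in\Delta_n$ and $v^j\in W$, and put $T:=\sum_jc_j|v^j-w|_w$. If $C\ge1$ and $E(g_j,v^j)\le CR(v^j)$ for all $j$, then
$$
E\Big(\sum_jc_jg_j,\,w\Big)\le C(1+3T)R(w).
$$
\end{theorem}

\begin{proof}
Let $s_j:=\min\{1,|v^j-w|_w\}$. By the definition of the local norm, $v^j=(1-s_j)w+s_ju^j$ for some $u^j\in W$. Put $S:=\sum_jc_js_j\le T$. If $S=0$, then $v^j=w$ whenever $c_j>0$, and the claim follows from the triangle inequality. Suppose $S>0$ and choose $h_j\in K_{u^j}$. Since $\sum_jc_js_ju^j=Sw$, the function $h:=S^{-1}\sum_jc_js_jh_j$ is in $K_w$.

Now let $f\in K_w$. Then $f_j:=(1-s_j)f+s_jh_j\in K_{v^j}$ and $\sum_jc_jf_j=f-S(f-h)$. Hence
$$
\Big\|f-\sum_jc_jg_j\Big\|_X\le S\|f-h\|_X+\sum_jc_j\|f_j-g_j\|_X\le2TR(w)+C\sum_jc_jR(v^j).
$$
By Lemma \ref{L:radius}, the last sum is at most $(1+T)R(w)$.
\end{proof}

\subsection{Meshes in the data set}

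We call a finite set $\cV\subset\inte W$ an {\it $\eta$-mesh for $W_\theta$} if each $w\in W_\theta$ is a convex combination of points $v\in\cV$ with $|v-w|_w\le\eta$. To construct small meshes we use the following result.

\vskip .1in
\noindent{\bf Covering theorem} \cite{AFM}. {\it There is an absolute constant $A_0$ with the following property. Let $G\subset\R^m$, $m\ge2$, be a convex body with centroid at the origin, and let $0<t\le1$. Then $G$ is covered by at most $A_0^mt^{-(m-1)/2}$ convex bodies $q_i+Q_i$ with $Q_i=-Q_i$ and $q_i+2Q_i\subset(1+t)G$.}

\begin{lemma}\label{L:mesh}
For $0<\eta\le1$ and $0<\theta\le1/2$, there is an $\eta$-mesh for $W_\theta$ which is contained in $W_{\theta/2}$ and has at most $(A_1/\eta)^m\theta^{-(m-1)/2}$ points. Here $A_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Apply the covering theorem with $G=W_\theta$ and $t=\theta/2$, so that $q_i+2Q_i\subset W_{\theta/2}$. Let $\|\cdot\|_i$ be the norm with unit ball $Q_i$, and let $\cV_i$ be a maximal $\eta/4$-separated subset of $q_i+2Q_i$ for this norm. A comparison of volumes gives $\#\cV_i\le(1+16/\eta)^m$. Thus $\cV:=\bigcup_i\cV_i$ has the stated size.

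Let $w\in W_\theta$, say $w\in q_i+Q_i$. Then $w+Q_i\subset q_i+2Q_i\subset W$, and so $|\cdot|_w\le\|\cdot\|_i$. Suppose $w$ is not in the convex hull of the points $v\in\cV_i$ with $\|v-w\|_i\le\eta$. Then some linear functional $\varphi$ with $\max_{Q_i}\varphi=1$ satisfies $\varphi(v-w)<0$ at all these points. Choose $u\in Q_i$ with $\varphi(u)=1$, and choose $v\in\cV_i$ with $\|v-w-\frac\eta2u\|_i\le\eta/4$. Then $\|v-w\|_i\le\eta$ and $\varphi(v-w)\ge\eta/4$, a contradiction.
\end{proof}

\section{Optimal recovery through penalized minimization}\label{S:discrete}

We now turn to optimization problems. The loss \eqref{oldloss} will serve for $C\ge2$, and a different penalty will be needed for $C<2$.

\subsection{The norm penalty}\label{SS:norm}

For a linear space $\Sigma$, it is not necessary that $\Sigma\cap K$ approximate $K$. It is enough that its image under $\lambda$ fill most of $W$.

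\begin{theorem}\label{T:norm}
Let $\Sigma\subset X$ be a finite-dimensional linear space such that
\begin{equation}\label{fill}
(1-\kappa)W\subset\lambda(\Sigma\cap K)
\end{equation}
for some $0<\kappa<1$, and let $0<\mu<(1-\kappa)\sigma$. If $w\in W_\theta$, then each minimizer $\hat f$ of $\cL_\mu$ over $\Sigma$ satisfies
$$
E(\hat f,w)\le2\max\Big\{1,\frac{\kappa(1-\theta)}{\theta(1-\kappa)}\Big\}R(w).
$$
\end{theorem}

\begin{proof}
Let $v:=w-\lambda(\hat f)$. By \eqref{fill} and homogeneity, there is an $h\in\Sigma$ with $\lambda(h)=v$ and $\|h\|_Y\le\|v\|/((1-\kappa)\sigma)$. If $v\ne0$, then $\cL_\mu(\hat f+h)<\cL_\mu(\hat f)$. Hence $\hat f$ interpolates the data, and it has the smallest $Y$ norm among the interpolants from $\Sigma$. Using \eqref{fill} again, we get $\|\hat f\|_Y\le(1-\theta)/(1-\kappa)$.

Choose $f_0\in K_w$ with $\|f_0\|_Y\le1-\theta$, and let $t:=\min\{1,\frac{\theta(1-\kappa)}{\kappa(1-\theta)}\}$. Then
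$$
\|t\hat f+(1-t)f_0\|_Y\le(1-\theta)\Big(1+\frac{t\kappa}{1-\kappa}\Big)\le1 .
$$
For any $f\in K_w$, both $t\hat f+(1-t)f_0$ and $tf+(1-t)f_0$ are therefore in $K_w$. It follows that $t\|f-\hat f\|_X\le2R(w)$.
\end{proof}

\begin{remark}\label{R:delta}
Suppose the linear space $\Sigma$ satisfies the hypothesis $\dist(K,\Sigma\cap K)_X<\delta$ of \cite{BBDP}, with $\delta<\sigma$. Then $W\subset\lambda(\Sigma\cap K)+(\delta/\sigma)W$, and a comparison of support functions gives \eqref{fill} with $\kappa=\delta/\sigma$. So the constant $2$ is attained on all of $W_\theta$ as soon as $\delta\le\theta\sigma$ and $\mu<(1-\theta)\sigma$, however small $R(w)$ may be.
\end{remark}

\begin{remark}\label{R:two}
No choice of $\mu$ lets \eqref{oldloss} guarantee a constant below $2$ for all margins. Let $X$ be the Euclidean plane, $\lambda(x)=x_1$, $w=\rho:=1-\theta$, and $\|x\|_Y:=|x_1-\rho x_2|+|x_2|$. Then $K_w=\{\rho\}\times[-\frac{1-\rho}{1+\rho},1]$ and $R(w)=1/(1+\rho)$. Since $\|x\|_Y\ge|x_1|+\theta|x_2|$, each minimizer of $\cL_\mu$ over $\Sigma=X$ has $x_2=0$. Its error is at least $1=(2-\theta)R(w)$. The same happens for any $m$ if we multiply $K$ by $[-1,1]^{m-1}$ and observe the value zero for the new coordinates.
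\end{remark}

\subsection{The barrier penalty}\label{SS:barrier}

In view of Theorem \ref{T:average}, we want a penalty that favors representations of $w$ by nodes near $w$, although the penalty itself must not depend on $w$. We obtain it from the universal barrier
$$
\Phi(w):=\log{\rm vol}\big((W-w)^\circ\big),\qquad w\in\inte W,
$$
where ${}^\circ$ denotes the polar set. By \cite[Theorem 2]{LY}, $\Phi$ is an $m$-self-concordant barrier for $W$. In particular, it is convex. Let $\|u\|_{\Phi,w}:=\langle\nabla^2\Phi(w)u,u\rangle^{1/2}$. We need three standard properties of such barriers, valid for all $w\in\inte W$, see \cite[\S4.1 and \S4.2]{N}.

\begin{itemize}
\item[(B1)] $\langle\nabla\Phi(w),v-w\rangle\le m$ for all $v\in W$.
\item[(B2)] If $\|u\|_{\Phi,w}\le1$, then $w+u\in W$. If $w+u\in W$ and $\langle\nabla\Phi(w),u\rangle\ge0$, then $\|u\|_{\Phi,w}\le m+2\sqrt m$. Consequently, $|u|_w\le\|u\|_{\Phi,w}\le3m|u|_w$ for all $u$.
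\item[(B3)] If $v\in\inte W$ and $t=\|v-w\|_{\Phi,w}$, then $\Phi(v)-\Phi(w)-\langle\nabla\Phi(w),v-w\rangle$ is at least $\omega(t):=t-\log(1+t)$. If $t\le1/2$, it is at most $-t-\log(1-t)\le t^2$.
\end{itemize}
The function $\omega$ is convex and increasing on $[0,\infty)$, and $\omega(t)\ge t^2/4$ on $[0,1]$.

Given $0<\e\le1$, let $v^1,\dots,v^N$ be an $\frac{\e}{27m}$-mesh for $W_{\theta/2}$. We introduce the loss
\begin{equation}\label{newloss}
\ell_w(b):=\Big\|w-\sum_{k=1}^Nb_kv^k\Big\|+\mu\Phi_b,\qquad\Phi_b:=\sum_{k=1}^Nb_k\Phi(v^k),\qquad b\in\Delta_N .
\end{equation}
Adding a constant to $\Phi$ does not change the minimizers, so this is a weighted square-root LASSO on the simplex. The next theorem allows it to be minimized inexactly.

\begin{theorem}\label{T:barrier}
Let $h_1,\dots,h_N\in X$ satisfy $E(h_k,v^k)\le C_1R(v^k)$ with $C_1\ge1$, and let $D:=\max_{k,l}\|h_k-h_l\|_X$. Let
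$$
0<\mu\le\frac{\theta\sigma}{8m},\qquad0\le\xi\le\frac{\mu\e^2}{81}.
$$
If $w\in W_\theta$ and $b\in\Delta_N$ satisfies $\ell_w(b)\le\min_{\Delta_N}\ell_w+\xi$, then the function $h_b:=\sum_kb_kh_k$ satisfies
$$
E(h_b,w)\le C_1(1+\e)R(w)+\frac{4D\xi}{\theta\sigma}.
$$
\end{theorem}

\begin{proof}
We say that $b\in\Delta_N$ represents $v$ if $\sum_kb_kv^k=v$. For $v\in W_{\theta/2}$, let $V(v)$ be the minimum of $\Phi_b$ over all such $b$. The mesh property and (B2) give a representation of $v$ that uses only nodes with $\|v^k-v\|_{\Phi,v}\le\e/9$. When we average (B3) over this representation, the linear terms cancel. Together with the convexity of $\Phi$, this gives
\begin{equation}\label{V}
\Phi(v)\le V(v)\le\Phi(v)+(\e/9)^2,\qquad v\in W_{\theta/2}.
\end{equation}

Now let $b$ be as in the theorem, let $v$ be the vector it represents, and put $\zeta:=\|v-w\|$ and $r:=\theta\sigma/2$. Since $\min\ell_w\le\mu V(w)$, we have
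\begin{equation}\label{gap}
\Phi_b-V(w)\le(\xi-\zeta)/\mu .
\end{equation}
We first find a representation $b^*$ of $w$ such that
\begin{equation}\label{bstar}
\Phi_{b^*}\le V(w)+\xi/\mu,\qquad\|h_b-h_{b^*}\|_X\le2D\xi/r .
\end{equation}
If $\zeta=0$, we take $b^*=b$. Otherwise, let $w':=w-r(v-w)/\zeta$. Then $w'-w\in\frac\theta2W$, so that $w'\in W_{\theta/2}$ and $2w'-w\in W$. Convexity and (B1) at $w'$ give
$$
\Phi(w')-\Phi(w)\le\langle\nabla\Phi(w'),w'-w\rangle\le m .
$$
By \eqref{V} and the assumption on $\mu$, it follows that $V(w')-V(w)\le2m\le r/(2\mu)$. Let $b'$ be a representation of $w'$ with $\Phi_{b'}=V(w')$. Then $b^*:=(rb+\zeta b')/(r+\zeta)$ represents $w$, and \eqref{gap} yields
$$
0\le(r+\zeta)\big(\Phi_{b^*}-V(w)\big)\le\frac{r(\xi-\zeta)}\mu+\frac{\zeta r}{2\mu}=\frac r\mu\Big(\xi-\frac\zeta2\Big).
$$
This proves the first inequality in \eqref{bstar} and shows that $\zeta\le2\xi$. The second inequality follows from $h_b-h_{b^*}=\frac{\zeta}{r+\zeta}(h_b-h_{b'})$.

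We next show that $b^*$ is concentrated near $w$. Let $T':=\sum_kb^*_k\|v^k-w\|_{\Phi,w}$. Jensen's inequality, (B3), \eqref{V} and \eqref{bstar} give
$$
\omega(T')\le\Phi_{b^*}-\Phi(w)\le(\e/9)^2+\xi/\mu\le2(\e/9)^2<\omega(1).
$$
Hence $T'<1$, and then $T'\le2\sqrt2\,\e/9\le\e/3$. By (B2), $\sum_kb_k^*|v^k-w|_w\le\e/3$. Theorem \ref{T:average} now gives $E(h_{b^*},w)\le C_1(1+\e)R(w)$, and \eqref{bstar} completes the proof.
\end{proof}

\begin{remark}\label{R:LP}
With $\xi=0$, the proof shows that the minimizers of \eqref{newloss} are the solutions of the linear program defining $V(w)$. One of them has at most $m+1$ nonzero entries. By Lemma \ref{L:mesh}, we can take $N\le(27A_1m/\e)^m(2/\theta)^{(m-1)/2}$, which already has the order \eqref{twosided} for fixed $m$. The nodes and weights depend on $K$ only through $W$, and not on the norm of $X$.
\end{remark}

\subsection{The main theorem}\label{SS:main}

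We combine the two penalties. The factor $m^m$ in the last remark is removed by choosing the $h_k$ from a smaller space.

\begin{theorem}\label{T:main}
There is an absolute constant $A$ such that the following holds for all $X,K,\lambda$ as in \S\ref{S:intro}, all $C>1$ and all $0<\theta\le1/2$. There are an integer
$$
n\le A^m\Gamma(m,C,\theta),
$$
functions $g_1,\dots,g_n\in X$, vectors $w^1,\dots,w^n\in W$ and a convex function $\pen:\R^n\to(-\infty,\infty]$ such that, whenever $w\in W_\theta$ and $0<\mu\le\theta\sigma/(8m)$, the problem \eqref{problem} has a solution and each solution satisfies
$$
\|f-\hat f\|_X\le CR(w),\qquad f\in K_w .
$$
If $C\ge2$, or if $X$ is a Hilbert space, we can take $g_j\in K$ and $w^j=\lambda(g_j)$. The data term in \eqref{problem} is then $\|w-\lambda(g)\|$, where $g=\sum_jc_jg_j$.
\end{theorem}

\begin{proof}
Suppose first that $C\ge2$, and put $\kappa:=\min\{1/2,C\theta/4\}$. Let $w^1,\dots,w^n$ be the $1$-mesh for $W_\kappa$ from Lemma \ref{L:mesh}. The bound on $n$ holds because $1/\kappa\le4(1+\frac1{C\theta})$. Choose any $g_j\in K_{w^j}$ and put $\pen(c):=\|\sum_jc_jg_j\|_Y$. Then \eqref{problem} is the minimization of $\cL_\mu$ over the span $\Sigma$ of the $g_j$, on which $\cL_\mu$ is continuous and coercive. The convex hull of the $w^j$ contains $W_\kappa$, so \eqref{fill} holds. Since $\mu<\sigma/2$ and $\frac{\kappa(1-\theta)}{\theta(1-\kappa)}\le2\kappa/\theta\le C/2$, Theorem \ref{T:norm} gives the claim.

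Now suppose that $1<C<2$. Let $\e:=(C-1)/7$, so that $(1+\e)^3\le C$. We take two meshes from Lemma \ref{L:mesh}. The first is an $\frac\e{27m}$-mesh $v^1,\dots,v^N$ for $W_{\theta/2}$, which is contained in $W_{\theta/4}$. The second is an $\frac\e3$-mesh $w^1,\dots,w^n$ for $W_{\theta/4}$. For a suitable absolute constant $A$, its size satisfies
$$
n\le\Big(\frac{21A_1}{C-1}\Big)^m\Big(\frac4\theta\Big)^{(m-1)/2}\le A^m\Gamma(m,C,\theta).
$$
Choose $g_j\in X$ with $E(g_j,w^j)\le(1+\e)R(w^j)$. This is possible also when $R(w^j)=0$, since $K_{w^j}$ is then a single point. If $X$ is a Hilbert space, we take the Chebyshev center of $K_{w^j}$, which belongs to this closed convex set \cite[\S2]{BCDDPW}.

For each $k$, the mesh property gives a $c^k\in\Delta_n$ with
$$
v^k=\sum_jc_j^kw^j,\qquad\sum_jc^k_j|w^j-v^k|_{v^k}\le\e/3 .
$$
By Theorem \ref{T:average}, the function $h_k:=\sum_jc_j^kg_j$ satisfies $E(h_k,v^k)\le(1+\e)^2R(v^k)$. We define
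$$
\pen(c):=\min\Big\{\Phi_b:\ b\in\Delta_N,\ \sum_kb_kc^k=c\Big\},
$$
with the value $\infty$ if there is no such $b$. This is a convex polyhedral function. If $c=\sum_kb_kc^k$, then $\sum_jc_jw^j=\sum_kb_kv^k$ and $\sum_jc_jg_j=h_b$. Thus the minimizers $\hat c$ in \eqref{problem} are exactly the vectors $\sum_kb_kc^k$, where $b$ minimizes $\ell_w$ over $\Delta_N$. Theorem \ref{T:barrier} with $C_1=(1+\e)^2$ and $\xi=0$ completes the proof.
\end{proof}

The theorem of \cite{BBDP} applies to every $w\in W$ with $R(w)>0$. A rescaling gives the same range of data here, with $2$ replaced by $1$.

\begin{cor}\label{C:boundary}
Let $w\in W$, and let $\hat f$ be the output of Theorem \ref{T:main} for the data $(1-\theta)w$. Then
$$
E\Big(\frac{\hat f}{1-\theta},w\Big)\le\frac{C}{1-\theta}R((1-\theta)w).
$$
If $R(w)>0$ and $C'>C$, the right side is at most $C'R(w)$ for all sufficiently small $\theta$.
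\end{cor}

\begin{proof}
The inequality follows from $(1-\theta)K_w\subset K_{(1-\theta)w}$. Since $K$ is compact and $\lambda$ is continuous, any neighborhood of $K_w$ contains $K_{(1-\theta)w}$ for small $\theta$. Hence $\limsup_{\theta\to0}R((1-\theta)w)\le R(w)$, as in \cite[Lemma 2.2]{BBDP}.
\end{proof}

\subsection{General approximation sets}\label{SS:general}

So far, the space has been adapted to $K$ and $\lambda$. One may prefer to minimize over a given set $\Sigma$, such as a finite element space or a set of neural networks. Suppose that $X$ is a Hilbert space. Let $\e$, $\mu$ and $v^k$ be as in Theorem \ref{T:barrier}, let $h_k\in K_{v^k}$ be the Chebyshev centers, and define
$$
P(g):=\min_{b\in\Delta_N}\big(\mu\Phi_b+2\|g-h_b\|_X\big),\qquad g\in X .
$$
This penalty is convex and Lipschitz, and it depends neither on $w$ nor on $\Sigma$.

\begin{theorem}\label{T:general}
Let $X$ be a Hilbert space and let $\Sigma\subset X$ be any set with $\dist(K,\Sigma)_X<\delta\le\mu\e^2/243$. If $w\in W_\theta$ and $\hat f$ minimizes $\|w-\lambda(g)\|+P(g)$ over $g\in\Sigma$, then
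$$
E(\hat f,w)\le(1+\e)R(w)+\frac{27C_0}{\theta\sigma}\,\delta .
$$
\end{theorem}

\begin{proof}
For each $b\in\Delta_N$, we have $h_b\in K$ and $\lambda(h_b)=\sum_kb_kv^k$. Let $b^\circ$ minimize $\ell_w$. An element of $\Sigma$ within distance $\delta$ of $h_{b^\circ}$ has loss at most $\min\ell_w+3\delta$. On the other hand, if $b$ attains the minimum in $P(\hat f)$, then the loss of $\hat f$ is at least $\ell_w(b)+\|\hat f-h_b\|_X$. Therefore $\ell_w(b)\le\min\ell_w+3\delta$ and $\|\hat f-h_b\|_X\le3\delta$. We apply Theorem \ref{T:barrier} with $C_1=1$, $\xi=3\delta$ and $D\le2C_0$, and use $\theta\sigma\le C_0$.
\end{proof}

\section{Point values, noise and non-symmetric classes}\label{S:other}

The results of \S\ref{S:nearby} and \S\ref{SS:barrier} use only two facts. The first is that $W$ is a convex body with centroid at the origin. The second is that the $K_w$, $w\in W$, are nonempty bounded subsets of $X$ which satisfy \eqref{concave}. The same is true of Theorem \ref{T:main} for $1<C<2$, apart from its last two sentences. These results therefore hold with the same constants in the following settings, and in their combinations.

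\vskip .1in
\noindent{\bf Point values:} The functionals are point evaluations, $K$ is a compact convex symmetric subset of $C(\Omega)$, and the error is measured in a space $X$, such as $L_p(\Omega)$, in which $C(\Omega)$ embeds. The functionals need not be bounded on $X$.

\vskip .1in
\noindent{\bf Non-symmetric classes:} The class $K$ is any compact convex set for which $\lambda(K)$ has interior points. We translate $K$ so that $\lambda(K)$ has its centroid at the origin.

\vskip .1in
\noindent{\bf Noisy measurements:} The data satisfies $\|w-\lambda(f)\|\le\gamma$ for a known $\gamma$. We replace $K_w$ by $\{f\in K:\|w-\lambda(f)\|\le\gamma\}$ and $W$ by $\lambda(K)+\{v:\|v\|\le\gamma\}$. Then \eqref{concave} follows from the triangle inequality, and $R(w)$ is the optimal error for the noisy data.

\vskip .1in
\noindent
The corresponding theorems in \cite{BBDP} require $C>2$. On the other hand, they allow non-convex classes and do not use the value of $\gamma$ in the loss.

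\section{Examples and lower bounds}\label{S:examples}

In this section, $X$ is a finite-dimensional Euclidean space, $|\cdot|$ is the Euclidean norm, $\BB$ is the Euclidean unit ball of $\R^m$, and the $e_j$ are coordinate vectors. We write $n^*:=n^*(m,C,\theta)$. In each example, $\Sigma$ is a linear space that contains a near optimal recovery with constant $C$ at every $w\in W_\theta$. Taking $K=\BB$ and $\lambda$ the identity shows that $n^*\ge m$.

We use two standard facts. First, if $Z$ is a subspace of $\R^N$ and $\dist(e_j,Z)^2\le\beta$ for all $j$, then
\begin{equation}\label{trace}
\dim Z=\sum_{j=1}^N|P_Ze_j|^2\ge(1-\beta)N,
\end{equation}
where $P_Z$ is the orthogonal projector onto $Z$. Second, for $0<\alpha\le1$, there is a set $\cU_\alpha$ of unit vectors in $\R^m$ such that
\begin{equation}\label{packing}
\#\cU_\alpha\ge\alpha^{-(m-1)},\qquad|u\pm u'|>\alpha\quad\hbox{for distinct }u,u'\in\cU_\alpha .
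\end{equation}
Indeed, for a maximal set with this separation, the caps of radius $\alpha$ about the points $\pm u$ cover the sphere. Each cap has normalized area at most $\alpha^{m-1}/2$, since its convex hull lies in the half ball with the same base.

\subsection{Constants close to one}

The first example has many data vectors whose Chebyshev centers are displaced in orthogonal directions. The difficulty is to keep these centers in place when the convex hull is taken.

\begin{prop}\label{P:one}
If $1<C\le1.001$, then $n^*\ge\frac12\big(400(C-1)\big)^{-m}\theta^{-(m-1)/2}$.
\end{prop}

\begin{proof}
Put $\eta:=12(C^2-1)$, so that $\eta\le25(C-1)\le1/40$. Let $s:=\sqrt\eta/2$ and $\alpha:=16\eta\sqrt\theta$. Let $(u_i,d_i)$, $i=1,\dots,N$, list all pairs in which $u_i\in\cU_\alpha$ and $d_i=\theta(1+3\eta l)$ for an integer $0\le l\le1/(6\eta)$. Then
$$
N\ge(6\eta)^{-1}\alpha^{-(m-1)}\ge\big(400(C-1)\big)^{-m}\theta^{-(m-1)/2}.
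$$
We define $w^i:=(1-d_i)u_i$ and $r_i:=\sqrt{d_i/\theta}$. Since $\theta\le d_i\le3\theta/2$, we have $1/4\le|w^i|\le1-\theta$ and $1\le r_i^2\le3/2$.

Let $X:=\R^m\times\R^N\times\R^N$ and let $\lambda$ be the projection onto $\R^m$. Put
$$
z_i:=(w^i,se_i,0),\qquad p_i^\pm:=(w^i,se_i,\pm r_ie_i).
$$
Let $K$ be the convex hull of $\BB\times\{0\}\times\{0\}$ and the $4N$ points $p_i^\pm$, $-p_i^\pm$. Then $W=\BB$ and $w^i\in W_\theta$. We claim that for each $j$,
\begin{equation}\label{claim}
|x-z_j|\le r_j,\qquad x\in K_{w^j}.
\end{equation}

The points $p_j^\pm$ have data $w^j$ and satisfy \eqref{claim}. It is therefore enough to consider an $x\in K_{w^j}$ in the convex hull of the remaining generators. Let $t_i$ be the total weight that such a representation of $x$ gives to the generators with index $i$. Then $\sum_it_i\le1$ and
\begin{equation}\label{rep}
x=\Big(w^j,\ s\sum_ia_ie_i,\ \sum_ib_ir_ie_i\Big),\qquad w^j=\sum_ia_iw^i+\Big(1-\sum_it_i\Big)v,
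\end{equation}
where $v\in\BB$, $|a_i|,|b_i|\le t_i$, and $a_j\le0$. Taking norms in the second identity gives $\sum_it_id_i\le d_j$. The first identity gives
$$
|x-z_j|^2\le4s^2+\sum_it_i^2r_i^2=\eta+\theta^{-1}\sum_it_i^2d_i .
$$
Suppose that \eqref{claim} fails for $x$, and let $t=t_k$ be the largest of the $t_i$. Then
\begin{equation}\label{chain}
d_j-\eta\theta<\sum_it_i^2d_i\le t\sum_it_id_i\le td_j .
\end{equation}
We shall deduce that $k=j$ and $a_k>0$, which is a contradiction.

From \eqref{chain} and $d_j\ge\theta$, we get $1-t<\eta$. It also follows that $d_j-\eta\theta<\sum_it_id_i\le td_k+\frac32\eta\theta$. Hence
\begin{equation}\label{depth}
0\le d_j-td_k<\tfrac52\eta\theta,\qquad0\le d_k-td_k<\tfrac32\eta\theta .
\end{equation}
Thus $|d_j-d_k|<3\eta\theta$, and so $d_k=d_j$.

By \eqref{rep}, we can write $w^j=q+y$, where $q:=a_kw^k$ and $|y|\le1-t<\eta$. In particular, $\langle q,u_j\rangle\ge1/4-\eta\ge1/5$. From \eqref{depth},
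$$
|y|-\langle y,u_j\rangle\le|q|+|y|-|w^j|\le t(1-d_k)+(1-t)-(1-d_j)<\tfrac52\eta\theta .
$$
The components of $q$ and $y$ orthogonal to $u_j$ are opposite. Their common squared length is
$$
|y|^2-\langle y,u_j\rangle^2\le2|y|\big(|y|-\langle y,u_j\rangle\big)\le5\eta^2\theta .
$$
So the angle $\phi$ between $q$ and $u_j$ is acute, and $\sin\phi\le5\sqrt5\,\eta\sqrt\theta$. Therefore
$$
|{\rm sign}(a_k)u_k-u_j|\le\sqrt2\sin\phi<\alpha .
$$
By \eqref{packing}, $u_k=u_j$ and $a_k>0$. Together with $d_k=d_j$, this gives $k=j$, and \eqref{claim} is proved.

It follows that $R(w^j)\le r_j$. Let $g\in\Sigma$ be near optimal at $w^j$. By the parallelogram law,
$$
|g-z_j|^2+r_j^2=\tfrac12\big(|g-p_j^+|^2+|g-p_j^-|^2\big)\le C^2r_j^2,
$$
and so $|g-z_j|^2\le\frac32(C^2-1)=s^2/2$. If $Z$ is the projection of $\Sigma$ onto the middle factor of $X$, then $\dist(e_j,Z)^2\le1/2$ for every $j$. By \eqref{trace}, $\dim\Sigma\ge N/2$.
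\end{proof}

\subsection{Data close to the boundary}

The next example adapts the usual argument by disjoint caps for the approximation of a ball by polytopes. It shows that for no value of $C$ can the dimension be bounded independently of $K$ without a margin.

\begin{prop}\label{P:caps}
If $C\theta\le1/64$, then $n^*\ge\frac34(64C\theta)^{-(m-1)/2}$.
\end{prop}

\begin{proof}
Let $\alpha:=8\sqrt{C\theta}$ and $\cU_\alpha=\{u_1,\dots,u_N\}$. The cap $S_i:=\{v:|v|=1,\ 1-\langle v,u_i\rangle\le8C\theta\}$ has radius $\alpha/2$, so the $2N$ caps $\pm S_i$ are disjoint. Define $F$ on the unit sphere by $F:=\pm e_i$ on $\pm S_i$ and $F:=0$ elsewhere. Let $K\subset\R^m\times\R^N$ be the closed convex hull of the graph of $F$, and let $\lambda$ be the projection onto $\R^m$. Then $K$ is symmetric and $W=\BB$. The inequality
$$
|y-e_j|\le\frac{1-\langle v,u_j\rangle}{4C\theta}
$$
holds at each point $(v,y)$ of the graph, since the left side vanishes for $v\in S_j$ and is always at most $2$. It defines a closed convex set, and so it holds on $K$. For $w^j:=(1-\theta)u_j$, all points of $K_{w^j}$ are therefore within distance $1/(4C)$ of $(w^j,e_j)$. A near optimal recovery at $w^j$ is within distance $(C+1)/(4C)\le1/2$ of this point. We project $\Sigma$ onto $\R^N$ and apply \eqref{trace}.
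\end{proof}

\subsection{Many observations}

The last example is the classical gap between the Gelfand and Kolmogorov widths of the $\ell_1$ ball. By the theorem of Kashin, Garnaev and Gluskin \cite{Ka,GG}, there is an absolute constant $A_2$ such that, for each $N>m$, some subspace of $\R^N$ of codimension $m$ consists of vectors with
$$
|x|\le\tau\|x\|_{\ell_1},\qquad\tau:=A_2\sqrt{\log(eN/m)/m}.
$$

\begin{prop}\label{P:exp}
For all $C>1$, we have $n^*\ge\frac m8\exp\big(m/(6A_2C)^2\big)$.
\end{prop}

\begin{proof}
Let $M:=\frac me\exp(m/(6A_2C)^2)$ and $N:=\lfloor M\rfloor$. It suffices to prove $n^*\ge3M/8$. If $N\le m$, this follows from $n^*\ge m$. Otherwise, let $K$ be the unit ball of $\ell_1^N$, and let the $\lambda_j$ be orthonormal functionals that vanish on the above subspace. Note that $\tau\le1/(6C)$. The vector $w^j:=\lambda(e_j/2)$ is in $W_\theta$, and all points of $K_{w^j}$ are within distance $3\tau/2$ of the point $e_j/2\in K_{w^j}$. Hence $\dist(e_j/2,\Sigma)\le3C\tau/2\le1/4$. By \eqref{trace}, $\dim\Sigma\ge3N/4\ge3M/8$.
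\end{proof}

Together, the three examples match Theorem \ref{T:main}.

\begin{theorem}\label{T:lower}
There is an absolute constant $a>0$ such that, for all $m\ge2$, $C>1$ and $0<\theta\le1/2$,
$$
n^*(m,C,\theta)\ge\max\Big\{a^m\Gamma(m,C,\theta),\ \frac m8e^{am/C^2}\Big\}.
$$
This remains true if only Hilbert spaces $X$ are admitted in the definition of $n^*$.
\end{theorem}

\begin{proof}
If $C\le1.001$, then $\Gamma(m,C,\theta)\le(\frac2{C-1})^m(\frac2\theta)^{(m-1)/2}$, and Proposition \ref{P:one} gives the first bound. If $C>1.001$, then
$$
\Gamma(m,C,\theta)\le1001^m\Big(65\max\Big\{1,\frac1{64C\theta}\Big\}\Big)^{(m-1)/2},
$$
and we use Proposition \ref{P:caps} or the inequality $n^*\ge1$. The second bound is Proposition \ref{P:exp}.
\end{proof}

\section{Concluding remarks}

For convex model classes, the constant $2$ in near optimal learning comes from the choice of the norm as the penalty. Another convex penalty reaches any constant larger than $1$, and the amount of over-parameterization is controlled by the $m$-dimensional body $W$ alone. Convexity is essential for the last statement. If $K$ is a finite set on which $\lambda$ is injective, then a space containing near optimal recoveries for all data must contain $K$.

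Our results count parameters and do not bound the cost of setting up the problem. For $C<2$, the construction needs the body $W$ and approximate Chebyshev centers at the nodes, and computing such centers is hard in general, see \cite{DPW,PC}. Once this has been done, each new data vector requires only the linear program of Remark \ref{R:LP}. The lower bounds concern the worst model class and the linear span of the outputs. Particular classes can need far fewer parameters, and for the unit ball of a Hilbert space, $m$ of them suffice. Finally, \eqref{twosided} determines $(n^*)^{1/m}$ only up to absolute constants, and we do not know the exact exponential rate for fixed $C$ and $\theta$.

\end{document}
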